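# Optimal Scaling Conditions for Equivariant Online Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations online independent component analysis (ICA) requires when the source distribution is fixed and the dimension $d$ grows. Let the sources be i.i.d. and sub-Gaussian with a density of bounded variation, and let $k\ge3$ be the order of their first nonzero higher cumulant. We prove that every orthogonally equivariant one-pass algorithm storing polylogarithmically many vectors needs $\tilde\Omega(d^{\lfloor k/2\rfloor+1})$ observations to improve substantially on a random guess. This holds even with unlimited scalar memory, precision and computation. A two-vector algorithm matches the bound and attains error $\tilde O(\sqrt{d/T})$. For symmetric sources with nonzero excess kurtosis, the optimal scaling condition in this class is therefore $T=\tilde\Theta(d^3)$, a factor $d$ above what efficient batch methods need. We also prove a $\tilde\Omega(d^3)$ bound for statistical query algorithms.

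**Keywords:** Independent component analysis, online learning, sample complexity, lower bounds, statistical queries

## 1 Introduction

In whitened ICA one observes independent copies of $X=AZ$. The matrix $A=(a_1,\dots,a_d)$ is orthogonal, and $Z$ has independent non-Gaussian entries with mean zero and variance one. The task is to estimate a column of $A$ up to sign. For sources with a common fourth moment $\mu_4\neq3$, Li and Jordan (2021) analyzed the iteration
$$u\leftarrow u+\eta\,\mathrm{sign}(\mu_4-3)(u^\top X)^3X,\qquad u\leftarrow u/\|u\|. \tag{1.1}$$
They obtained error $\tilde O(\sqrt{d/T})$ under the scaling condition $T=\tilde\Omega(d^4)$, and asked how far this condition can be improved.

Later results point to $d^2$. Auddy and Yuan (2023) showed that about $d^2$ observations suffice for a polynomial-time batch estimator. For data with a *single* non-Gaussian direction, Ricci, Bardone and Goldt (2025) reached $d^2$ online by smoothing the contrast function.

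Smoothing exploits the covariance between $(u^\top X)^2$ and $\|X\|^2$. For a unit vector $u$ this equals $2+\sum_j(\mathbb EZ_j^4-3)(u^\top a_j)^2$, which does not depend on $u$ when the sources share a distribution. That defeats one method. We show that no other equivariant use of a few stored vectors can reach $d^2$ either.

**Overview of the Main Result and Contributions.** Let $k\ge3$ be the first order at which a source moment differs from the Gaussian moment, and put
$$q=\lfloor k/2\rfloor+1 .$$

**Theorem 1.1** (Informal version of Theorems 2.3 and 3.1). *Fix a non-Gaussian, sub-Gaussian source law with a density of bounded variation. Among equivariant online algorithms that store polylogarithmically many vectors, $\tilde\Theta(d^{q})$ observations are necessary and sufficient to estimate one component. Below this threshold every iterate has overlap $\tilde O(d^{-1/2})$ with every component, with high probability.*

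Our contributions are as follows.

1. We prove the lower bound for real samples from a fixed source law, so the non-Gaussianity does not shrink with $d$. It covers all contrast functions, adaptive stepsizes, momentum, mini-batches, smoothing, noise injection and stored observations at once [Theorem 2.3].
2. We give a matching two-vector algorithm for every $k$ [Theorem 3.1].
3. For symmetric sources we prove a cubic lower bound for statistical query algorithms, with no restriction on memory or equivariance [Theorem 4.1].

**Organization.** §2 presents the lower bound and its key lemmas, §3 the algorithm, and §4 the statistical query bound. §5 reviews related work and §6 concludes. Proofs are in the Appendix.

## 2 Estimating a Single Component: Lower Bound

**Assumption 2.1** (Source distribution). The entries of $Z$ are i.i.d. from a fixed law $\nu\ne N(0,1)$ with the following properties.

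1. It has mean zero and variance one, and $\mathbb E\exp(Z_1^2/B^2)\le2$ for some $B$.
2. It has a density of bounded variation.

The uniform distribution and the mixture $\frac12N(-2^{-1/2},\frac12)+\frac12N(2^{-1/2},\frac12)$ are examples with $k=4$ and $q=3$. The order $k$ is always finite, because the Gaussian law is determined by its moments.

**Definition 2.2.** An *$r$-vector algorithm* maintains $U^{(t)}\in\mathbb R^{d\times r}$, with $U^{(0)}=0$. In round $t$:

- it requests a vector $x^{(t)}$, which is either a fresh observation or a fresh $N(0,I_d)$ vector;
- it is shown the Gram matrix of the $r+1$ columns of $(U^{(t-1)},x^{(t)})$;
- it chooses $C^{(t)}\in\mathbb R^{(r+1)\times r}$ and sets $U^{(t)}=(U^{(t-1)},x^{(t)})\,C^{(t)}$.

Each choice is an arbitrary measurable function of a random seed and all Gram matrices shown so far. The output lies in the column span of $U^{(T)}$.

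Equivariance forces this form. If an update commutes with orthogonal maps, its value is fixed by every reflection that fixes its arguments. It therefore lies in their span, with coefficients determined by their Gram matrix. Gaussian rounds supply random initialization and injected noise.

The class contains (1.1), the noisy iteration of Ge et al. (2015) and smoothed SGD. It also contains FastICA with fresh batches and multi-output methods with orthogonalization.

**Theorem 2.3** (Finite-Sample Lower Bound). *Let Assumption 2.1 hold. There are $C_*=C_*(k)$ and $d_0=d_0(\nu)$ such that the following holds for all $d\ge d_0$, all $r,T\geq1$, every orthogonal $A$ and every $r$-vector algorithm. Let $\Pi_t$ be the projection onto the column span of $U^{(t)}$, and let $L=(r+1)\log d$. Then*
$$\mathbb P\left(\max_{t\le T}\ \max_{j\le d}\|\Pi_ta_j\|>\frac{L^2}{\sqrt d}\right)\le L^{C_*}\sqrt{\frac{T}{d^{\,q}}}\,. \tag{2.1}$$

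In particular, succeeding in $d^{q-\epsilon}$ rounds requires $d^{\Omega(\epsilon)}$ stored vectors. The sources need not all have the same law.

**Corollary 2.4.** *Suppose the sources are independent and those in a set $J$ of size $m\ge d_0$ have law $\nu$. Then (2.1) holds with $m$ in place of $d$, including in $L$, and with the maximum taken over $j\in J$.*

### 2.1 Key Lemmas in the Lower Bound Analysis

Gram matrices do not depend on $A$, so we take $A=I$. Put $n=r+1$. A *frame* is a matrix $W\in\mathbb R^{d\times n}$ with orthonormal columns, the first of which is $\mathbf 1/\sqrt d$. We denote its rows by $w_j$.

In this subsection $Z$ is the input of one round, with i.i.d. entries from either $\nu$ or $N(0,1)$. Let $Q$ be the quadratic orthonormal polynomial of that law. Define
$$O=\Big(W^\top Z,\ d^{-1/2}\sum_jQ(Z_j)\Big)\in\mathbb R^{n+1},\qquad \xi=\frac{(I-WW^\top)Z}{\|(I-WW^\top)Z\|}.$$
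The statistic $O$ determines $W^\top Z$ and $\|Z\|$. Hence it determines the coordinates of $Z$ in the orthonormal system $(W,\xi)$.

We enclose the stored vectors in a sequence of frames. Let $W_0$ consist of the first $n$ discrete cosine vectors, so that $\|w_{0,j}\|^2\le2n/d$. Suppose the coordinates of $U^{(t-1)}$ in $W_{t-1}$ are functions of the seed and $O_1,\dots,O_{t-1}$. Then $O_t$ determines the next Gram matrix and the coordinates of $U^{(t)}$ in $(W_{t-1},\xi_t)$. From these coordinates choose a frame $W_t$ inside the span of $(W_{t-1},\xi_t)$ whose span contains $U^{(t)}$. Its rows satisfy
$$w_{t,j}=P_tw_{t-1,j}+\alpha_t\xi_{t,j},\qquad P_tP_t^\top+\alpha_t\alpha_t^\top=I_n, \tag{2.2}$$
where $P_t\in\mathbb R^{n\times n}$ and $\alpha_t\in\mathbb R^n$ are functions of the seed and $O_1,\dots,O_t$. Also $\|\Pi_ta_j\|\le\|w_{t,j}\|$.

Introduce the rescaled variables and their moment tensors
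$$v_j=\frac{\sqrt d}{2L^2}w_j,\qquad e_j=\frac{\sqrt d}{2L^2}\xi_j,\qquad m_p(W)=\frac1d\sum_jv_j^{\otimes p},\qquad Y_{i,l}=\frac1d\sum_jv_j^{\otimes i}e_j^{\,l}.$$
Call $W$ *flat* if $\max_j\|v_j\|\le1/2$. We must show that $W_t$ stays flat. Below, exponents written $C$ depend only on $k$.

The first lemma says that $O$ sees the frame essentially only through two moment tensors. It also identifies the drift of the new column.

**Lemma 2.5** (Local expansion). *Let $d\ge d_0$ and $L\le d^{1/20}$, and let $W,W'$ be flat. Then $O$ has a continuous density $p_W$ that is positive on $\{\|o\|\le L\}$. On this ball the following hold.*

*(i)* $\displaystyle\ \Big|\frac{p_W(o)}{p_{W'}(o)}-1\Big|\le L^Cd^{-q/2}\Big(1+\sqrt d\max_{p=3,4}\|m_p(W)-m_p(W')\|\Big).$

*(ii) There are tensors $h_2(o),h_3(o)$, not depending on $W$ and of norm at most $L^Cd^{-q/2}$, such that*
$$\Big|\mathbb E[e_j\mid O=o]-\sum_{i=2,3}\Big(\langle h_i,v_j^{\otimes i}\rangle-4L^4\langle h_i\otimes v_j,m_{i+1}(W)\rangle\Big)\Big|\le L^Cd^{-(q+1)/2}.$$

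The second lemma says that the new column looks like an i.i.d. vector. Put $c_l=\mathbb E(Z_1/2L^2)^l$. Then $c_1=0$, and $|c_l|\le(4L)^{-l}$ for $l\le\log d$ and $d\geq d_0$.

**Lemma 2.6** (Typical inputs). *Under the same conditions there is an event $\mathcal G_W$ of probability at least $1-d^{-4q}$ on which $\|O\|\le L$, $\max_j|e_j|\le1/(2L)$, and*
$$\|Y_{i,l}-c_l\,m_i(W)\|\le2^{-i-l}L^3/\sqrt d\qquad\text{for all } i\ge0,\ l\ge1,\ i+l\le\log d.$$

The obstacle to using these lemmas is adaptivity. Unrolling (2.2) weights each past input by coefficients that depend on later statistics, and those statistics depend on that input. The resulting sums are not martingales.

We therefore run three copies of the frame. One copy generates the statistics $O_t$, and the other two sample their inputs conditionally on them. For these two *followers* the coefficients are fixed, so martingale bounds show that they stay flat and close to each other. While all three copies are close, Lemma 2.5(i) shows that it hardly matters which one leads. The conclusion then transfers to the leader.

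## 3 Estimating a Single Component: Matching Upper Bound

For integers $s\geq2$ and $h\geq0$ with $s+1+2h=k$, define
$$g_{s,h}(u,x)=(u^\top x)^s\Big(\frac{\|x\|^2-d}{\sqrt d}\Big)^hx-\beta_{s,h}u,\qquad \beta_{s,h}=\mathbb E\Big[G_1^{s+1}\Big(\frac{\|G\|^2-d}{\sqrt d}\Big)^h\Big],$$
where $G\sim N(0,I_d)$. Let $\ell=\log(dT)$.

> **Algorithm 1** (Norm-weighted online ICA).
>
> Draw $u$ uniformly from the unit sphere. Split the stream into $2\lceil20\ell\rceil$ equal batches. For each batch, average $g_{s,h}(u,X)$ over the batch and replace $u$ by the normalized average.
>
> *First half of the batches:* use $s=2$ if $k$ is odd and $s=3$ if $k$ is even.
>
> *Second half:* use $s=k-1$.

This is a 2-vector algorithm, since it stores only $u$ and a running sum.

**Theorem 3.1** (Finite-Sample Error Bound). *Let part 1 of Assumption 2.1 hold, let $d\ge d_0$, and suppose $T\ge\ell^{2k+8}d^{\,q}$. With probability at least $1-4/\log d$, the output of Algorithm 1 satisfies*
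$$\min_j|\tan\angle(u,a_j)|\le\ell^{k+1}\sqrt{d/T}.$$

We make two remarks about the case $k=4$.

1. The scaling condition $d^4$ can be lowered to $d^3$. No algorithm in Definition 2.2 with $r=d^{o(1)}$ has a smaller exponent.
2. The restriction on stored vectors causes the gap. With the data stored, $O(d)$ observations suffice statistically and about $d^2$ suffice in polynomial time (Auddy and Yuan, 2023).

## 4 Statistical Query Algorithms

A statistical query algorithm accesses the data through the oracle $\mathrm{VSTAT}(T)$ of Feldman et al. (2017). Given $\psi:\mathbb R^d\to[0,1]$ with mean $\mu=\mathbb E\psi(X)$, the oracle returns $\mu$ up to an error of $\max\{1/T,\sqrt{\mu(1-\mu)/T}\}$. This models an average over $T$ observations. Queries may be adaptive and need not be equivariant.

**Theorem 4.1.** *Let the sources be i.i.d., symmetric and sub-Gaussian with variance one. Let $A$ be Haar distributed and $d\ge d_0$. Suppose an algorithm makes $N$ queries to $\mathrm{VSTAT}(T)$ and outputs a unit vector $u$, where*
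$$1\le T\le d^3/\lceil\log(2dN)\rceil^{31}.$$
*Then there is a valid oracle for which $\max_j|u^\top a_j|\le3\sqrt{\log d/d}$ with probability at least $1-2/d$.*

No density is required here. At $T=d^{3-\epsilon}$, success requires $\exp(d^{\Omega(\epsilon)})$ queries.

## 5 Additional Related Literature

The dynamics of particular online ICA algorithms are studied by Ge et al. (2015), Wang and Lu (2017), Li and Jordan (2021), and Genç, Demir and Doğan (2026). Ben Arous, Gheissari and Jagannath (2021) proved upper and lower bounds for plain SGD with one hidden direction. Damian et al. (2023) showed that smoothing circumvents that lower bound, and Ricci, Bardone and Goldt (2025) applied both results to ICA. Theorem 2.3 rules out such improvements for a whole class of algorithms once the sources share a law.

For arbitrary algorithms with bounded memory, Dudeja and Hsu (2024) proved lower bounds for one non-Gaussian direction with a polynomially weak signal. At order four and linear memory, their one-pass bound has dimension dependence $d^2$. Pensia et al. (2027) allow constant signal strength, but their general bound for three matched moments gives no superlinear sample requirement at linear memory. Ding, Lin and Fang (2026) study the benefit of extra memory in asymmetric tensor PCA. Dudeja and Hsu (2021) found a gap between statistical query and spectral methods for tensor PCA, analogous to Theorem 4.1.

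Several of our tools are standard. Definition 2.2 is in the spirit of the linear-span model in optimization. The contour shift in Lemma 2.5 is the saddlepoint method of Daniels (1954). The followers are related to decoupled tangent sequences (de la Peña and Giné, 1999), and the moment hierarchy is familiar from mean-field theory. Algorithm 1 combines the tensor power method with the partial-trace idea of Hopkins et al. (2016). Joshi et al. (2025) use spherical harmonics for query lower bounds in single-index models.

## 6 Summary

For every fixed source law satisfying Assumption 2.1, equivariant online ICA with few stored vectors has sample complexity $\tilde\Theta(d^{\lfloor k/2\rfloor+1})$. In the classical case of symmetric sources with nonzero excess kurtosis, the exponent is three.

Theorem 2.3 does not cover coordinatewise operations on the iterate or repeated passes over the data. We have not proved the same bound for arbitrary algorithms with $\tilde O(d)$ bits of memory, and we have not optimized the dependence on $r$.

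# Appendix

§A proves the main results and §B proves the lemmas.

**Notations.** Tensor norms are Frobenius norms, and $\mathrm{Sym}$ denotes symmetrization. The constant $c>0$ and the constants in $O(\cdot)$ depend only on $\nu$. Since $d\ge d_0$, each such constant is negligible compared with any positive power of $L$.

We use the following inequality (Pinelis, 1994, Theorem 3.5). If $\Delta_s$ are martingale differences in a Hilbert space with $\|\Delta_s\|\le b_s$, then
$$\mathbb P\Big(\Big\|\sum_s\Delta_s\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_sb_s^2}\Big). \tag{P}$$

## A Deferred Proofs of Main Results

### A.1 Proof of Theorem 2.3

Fix the seed and put $\delta=\sqrt{T/d^q}$. Choose $C_*\ge10q$ to exceed every exponent $C$ below by at least one. We may assume $L^{C_*}\delta\le1$. Then $L\le d^{1/20}$, $T\le d^q$, and each quantity $L^C\delta$ below is at most $1/L$.

**(1) Three copies.** For $\gamma\in\{1,2,3\}$ we define a law $\mathbb P_\gamma$ on three sequences of frames $W^1_t,W^2_t,W^3_t$, all started at $W_0$. In round $t$, the earlier statistics determine the type of input requested. Then:

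- $O_t$ is drawn from $p_{W^\gamma_{t-1}}$;
- each copy $a$ independently draws its input from the conditional law of $Z$ given $O=O_t$ under its own frame $W^a_{t-1}$;
- all copies apply (2.2) with the same $(P_t,\alpha_t)$.

Where a conditional law is undefined, use any fixed measurable choice of a unit vector $\xi$ orthogonal to the frame. Under $\mathbb P_\gamma$, copy $\gamma$ has the law of the true process.

A pair of copies $\{a,b\}$ *fails* at time $t$ if one of its frames is not flat, or if
$$\max_{p=3,4}\|m_p(W^a_t)-m_p(W^b_t)\|>L^5/\sqrt d .$$
Let $\sigma\geq1$ be the first time any pair fails. Let $F_\gamma$ be the event that $\sigma\le T$ and the pair not containing $\gamma$ fails at time $\sigma$. It suffices to bound $\mathbb P_1(F_1\cup F_2\cup F_3)$.

**(2) Changing the leader.** The transitions of $\mathbb P_\gamma$ and $\mathbb P_{\gamma'}$ differ only in the law of $O_t$. For $t\le\sigma$, Lemma 2.5(i) and the tail bound in Lemma 2.6 give
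$$\int\Big(\sqrt{p_{W^\gamma_{t-1}}}-\sqrt{p_{W^{\gamma'}_{t-1}}}\Big)^2\le L^Cd^{-q}.$$
Integrating one round at a time, the trajectories stopped at $\sigma\wedge T$ have Hellinger affinity at least $(1-L^Cd^{-q})^T$. Their total variation distance is therefore at most $L^C\delta$, and
$$\mathbb P_1(\sigma\le T)\le\sum_{\gamma=1}^3\mathbb P_\gamma(F_\gamma)+L^C\delta. \tag{A.1}$$
It remains to show that $\mathbb P_\gamma(F_\gamma)=O(d^{-q})$. From now on we work under $\mathbb P_\gamma$ with the two followers.

**(3) Discarding atypical rounds.** Call $o$ *admissible* for a flat $W$ if $\|o\|\le L$ and $\mathbb P(\mathcal G_W^c\mid O=o)\le d^{-2q}$. By Markov's inequality, inadmissible values have $p_W$-probability at most $2d^{-2q}$.

In rounds $s\le\sigma$, the leader's density is at most twice a follower's on $\{\|o\|\le L\}$. So $O_s$ is inadmissible for that follower with conditional probability $O(d^{-2q})$.

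For a follower, let $\chi_s$ be the indicator that $W_{s-1}$ is flat, $O_s$ is admissible for it, and its input lies in $\mathcal G_{W_{s-1}}$. Outside an event of probability $O(Td^{-2q})=O(d^{-q})$,
$$\chi_s=1\quad\text{for both followers and all }s\le\sigma\wedge T. \tag{A.2}$$

Now condition on the leader's entire trajectory. All $O_s,P_s,\alpha_s$ become deterministic. The followers remain Markov chains with the transitions from step (1), because they never influence the leader. Write $\mathbb E_s$ for expectation given this conditioning and the followers' past before round $s$.

We always have $|e_j|\le\sqrt d$. So when $W_{s-1}$ is flat and $O_s$ is admissible, inserting $\chi_s$ changes the mean of $e_{s,j}$ by at most $d^{1/2-2q}$. Hence Lemma 2.5(ii) also holds for $\mathbb E_s[\chi_se_{s,j}]$.

**(4) Followers stay flat.** Put $P_{s,t}=P_t\cdots P_s$ and $\alpha_{s,t}=P_{s+1,t}\alpha_s$, with $P_{t+1,t}=I$. Iterating the identity in (2.2) gives
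$$P_{1,t}P_{1,t}^\top+\sum_{s\le t}\alpha_{s,t}\alpha_{s,t}^\top=I_n.$$
Consequently
$$\|P_{s,t}\|_{\rm op}\le1,\qquad\|\alpha_{s,t}\|\le1,\qquad\sum_{s\le t}\|\alpha_{s,t}\|^2\le n,\qquad\sum_{s\le t}\|\alpha_{s,t}\|\le\sqrt{nT}. \tag{A.3}$$
The rows satisfy
$$v_{t,j}=P_{1,t}v_{0,j}+\sum_{s\le t}\alpha_{s,t}e_{s,j}.$$

For each fixed $t$ and $j$, apply (P) to the differences $\alpha_{s,t}(\chi_se_{s,j}-\mathbb E_s\chi_se_{s,j})$. Their norms are at most $\|\alpha_{s,t}\|/L$. By a union bound, outside probability $d^{-q}$ all these sums are $O(\sqrt{n\log d}/L)=O(L^{-1/2})$.

The conditional means are at most $L^Cd^{-q/2}$ in absolute value. On (A.2), for $t\le\sigma\wedge T$, we obtain
$$\|v_{t,j}\|\le\|v_{0,j}\|+O(L^{-1/2})+L^C\delta\le1/2 .$$

**(5) Followers stay close.** Expand $v_{s,j}^{\otimes p}$ using (2.2), average over $j$, and unroll in time. This gives
$$m_p(W_t)=P_{1,t}^{\otimes p}m_p(W_0)+\sum_{s\le t}\sum_{l=1}^p\binom pl\,\mathrm{Sym}\Big(P_{s,t}^{\otimes(p-l)}Y_{p-l,l}(s)\otimes\alpha_{s,t}^{\otimes l}\Big). \tag{A.4}$$
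For the followers $a,b$, define
$$D_p=\max_{i\le p}\ \max_{t\le\sigma\wedge T}\|m_i(W_t^a)-m_i(W_t^b)\|.$$
Step (4) gives $D_p\le1$ for all $p$. Subtract the two versions of (A.4) at an order $p\le\log d$. The initial terms cancel, and three contributions remain.

*Terms with $l\ge2$.* By Lemma 2.6 and (A.3), these contribute at most
$$n\sum_{l=2}^p\binom pl\Big((4L)^{-l}D_p+2^{1-p}\frac{L^3}{\sqrt d}\Big)\le\frac{D_p}{12}+\frac{2L^4}{\sqrt d}.$$
Here we used $\binom pl(4L)^{-l}\le(4n)^{-l}$.

*Centered terms with $l=1$.* Since $c_1=0$, we have $\|\chi_sY_{p-1,1}(s)\|\le2^{-p}L^3/\sqrt d$. Apply (P) and (A.3), with a union bound over $t$ and $p$. Outside probability $d^{-q}$, the centered sums are $O(L^4/\sqrt d)$.

*Means of the terms with $l=1$.* By Lemma 2.5(ii), up to an error of $L^Cd^{-(q+1)/2}$, the tensor $\mathbb E_s[\chi_sY_{p-1,1}(s)]$ is a sum over $i=2,3$ of two terms:

- a contraction of $h_i$ with $m_{p-1+i}$;
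- $-4L^4$ times a contraction of $h_i$, $m_{i+1}$ and $m_p$.

Both followers have the same $h_i=h_i(O_s)$, and all moment tensors have norm at most one. Their means thus differ by at most $L^Cd^{-q/2}(D_{\max(p+2,4)}+d^{-1/2})$. By (A.3), the total contribution is at most $L^C\delta\,(D_{\max(p+2,4)}+d^{-1/2})$.

Combine the three bounds and maximize over orders up to $p$. For $4\le p\le\log d$ we get
$$D_p\le O(L^4/\sqrt d)+D_{p+2}/50 .$$
Iterate from $p=4$ until the index exceeds $\log d$. This takes at least $(\log d)/2-2$ steps, so
$$D_4\le O(L^4/\sqrt d)+50^{\,2-(\log d)/2}\le L^5/\sqrt d .$$

Outside probability $O(d^{-q})$, the followers therefore do not fail at time $\sigma\wedge T$. Together with (A.1), this proves the theorem. ∎

### A.2 Proof of Corollary 2.4

Take $A=I$. An $r$-vector algorithm in $\mathbb R^J$ can simulate the given one. It generates the coordinates outside $J$ from its seed and adds their contribution to each Gram matrix. Its stored vectors are the restrictions to $J$ of the original ones. For $j\in J$ we have $|u_j|/\|u\|\le|u_j|/\|u_J\|$, so Theorem 2.3 in dimension $m$ applies. ∎

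### A.3 Proof of Theorem 3.1

**(1) One batch.** Take $A=I$ and put $\kappa=\mathbb EZ_1^k-\mathbb EG_1^k\ne0$. The $j$th coordinate of $g_{s,h}(u,Z)$ is a polynomial of degree $k$ with Gaussian mean zero. The only monomial in it whose mean differs from the Gaussian mean is $Z_j^k$. Hence
$$\mathbb E\,g_{s,h}(u,Z)_j=\kappa\,d^{-h/2}u_j^s .$$

By Hölder's and Bernstein's inequalities, this coordinate has $L^p$ norm $O(p^{k/2})$. Apply the Marcinkiewicz–Zygmund and Markov inequalities with $p=4\ell$. With probability at least $1-1/d$, every update has the form
$$u_j'\propto u_j^s+\varepsilon_j,\qquad|\varepsilon_j|\le\varepsilon:=\ell^kd^{h/2}/\sqrt T .$$

**(2) Initialization.** Relabel so that $|u_1|$ is largest initially. Put $\rho=\max_{j\ge2}|u_j/u_1|$ and $\tau=|\tan\angle(u,a_1)|$.

Lemma 3.5 of Li and Jordan (2021) states the following. If $d\ge2\sqrt{2\pi e}\log\epsilon^{-1}+1$, then with probability at least $1-3\epsilon$,
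$$\rho^{-2}\ge1+\frac{\epsilon}{8\log\epsilon^{-1}\log d}.$$
Taking $\epsilon=1/\log d$ gives $\rho\le1-\ell^{-3}$.

**(3) First half.** With $\theta=\varepsilon/|u_1|^s$, one update gives
$$\rho'\le\frac{\rho^2+\theta}{1-\theta},\qquad\tau'\le\frac{\rho\tau+\sqrt d\,\theta}{1-\theta}.$$
Here $s+h=q$. While $\rho\le1$ we have $|u_1|^{-2}=1+\tau^2\le d$, so
$$\theta\le\varepsilon d^{s/2}\le\ell^{-4},\qquad\sqrt d\,\theta\le\ell^{-4}(1+\tau).$$
Thus $1-\rho$ grows by a factor of at least $1.4$ per batch until $\rho\le1/2$, and $\rho$ then stays below $1/2$. From that point on, $\tau'\le0.52\tau+0.02$. The first half ends with $\tau\le1/10$.

**(4) Second half.** Now $h=0$, $\rho\le\tau\le1/10$ and $\theta=O(\varepsilon)$. Hence $\tau'\le\tau/2+O(\ell^k\sqrt{d/T})$. This keeps $\tau\le1/10$ and gives the claim after $\lceil20\ell\rceil$ batches. ∎

### A.4 Proof of Theorem 4.1

In this proof put $\ell=\lceil\log(2dN)\rceil$, so that $\ell^{31}\le d^3$. Fix a query $\psi$. Let $\mu(A)=\mathbb E\psi(AZ)$, and let $\bar\mu$ be its Haar mean.

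**(1) Harmonic expansion.** Outside probability $d^{-4}$, the unit vector $\hat z=Z/\|Z\|$ satisfies $\|\hat z\|_\infty^2=O(\ell/d)$. Fix such a value $z$.

Let $\Gamma$ be a uniform signed permutation, which preserves the law of $Z$. Expand $\psi=\sum_i\psi_i$ in spherical harmonics on the sphere of radius $\|z\|$. Let $\varsigma_z^2$ be the variance of $\psi$ on that sphere.

The functions $f_i(A)=\mathbb E_\Gamma\psi_i(A\Gamma z)$ are orthogonal under Haar measure. By the addition formula,
$$\|f_i\|_2^2=\|\psi_i\|_2^2\,\gamma_i,\qquad\gamma_i=\mathbb E\,C_i(x),\qquad x=\hat z^\top\Gamma\hat z,$$
where $C_i$ is the Gegenbauer polynomial with $C_i(1)=1$.

**(2) The coefficients.** The variable $x$ is symmetric with $\mathbb Ex^2=1/d$. So $\gamma_i=0$ for odd $i$ and for $i=2$.

With $\varrho=\sum_j\hat z_j^4=O(\ell/d)$, we have
$$\mathbb Ex^4=\frac{\varrho^2}d+\frac{3(1-\varrho)^2}{d(d-1)},\qquad C_4(x)=\frac{(d+2)(d+4)x^4-6(d+2)x^2+3}{d^2-1}.$$
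Therefore
$$\gamma_4=\frac{(d+2)^2(d+4)}{d(d-1)(d^2-1)}\Big(\varrho-\frac3{d+2}\Big)^2=O(\ell^2d^{-3}).$$

For higher degrees use Laplace's formula $C_i(x)=\mathbb E(x+\mathrm i\sqrt{1-x^2}\,\vartheta)^i$, where $\vartheta$ is a coordinate of a uniform point on $S^{d-2}$. The base has squared modulus at most $\min(1,x^2+\vartheta^2)$. Both $x$ and $\vartheta$ are sub-Gaussian with variance proxy $O(\ell/d)$. Hence $\gamma_i\le O(\ell^2/d)^{\min(i,\ell)/2}$.

**(3) Concentration.** Each $f_i$ is unchanged by flipping the sign of a column, so we may work on $SO(d)$. Use the metric $\frac12\operatorname{tr}(X^\top Y)$. The Ricci curvature is then $(d-2)/2$, and $f_i$ is a Laplace eigenfunction with eigenvalue $i(i+d-2)$.

Under a curvature lower bound $\rho_0>0$, an eigenfunction with eigenvalue $\lambda$ satisfies $\|f\|_p\le(p-1)^{\lambda/2\rho_0}\|f\|_2$ for $p\geq2$ (Bakry, Gentil and Ledoux, 2014, Chapter 5). Thus $\|f_i\|_\ell\le\ell^{2i}\|f_i\|_2$ for $i\le\ell$, and
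$$\Big\|\sum_{1\le i\le\ell}f_i\Big\|_\ell=O(\ell^{15}d^{-3/2})\,\varsigma_z,\qquad\Big\|\sum_{i>\ell}f_i\Big\|_2\le O(\ell^2/d)^{\ell/4}\varsigma_z .$$

Average over $z$ by Minkowski's inequality, using $\mathbb E\varsigma_Z\le\sqrt{\bar\mu(1-\bar\mu)}$. By Markov's inequality, with probability at least $1-2e^{-\ell}$,
$$|\mu-\bar\mu|\le\tfrac1{10}\sqrt{\bar\mu(1-\bar\mu)/T}+d^{-4}.$$
Since $\bar\mu(1-\bar\mu)\le\mu(1-\mu)+|\mu-\bar\mu|$, this makes $\bar\mu$ a valid answer.

**(4) The oracle.** Let the oracle answer $\bar\mu$ whenever that is valid, and $\mu$ otherwise. The queries and the output generated by the answers $\bar\mu$ do not depend on $A$. All $N$ such answers are valid with probability at least $1-2Ne^{-\ell}\ge1-1/d$. Finally, a unit vector independent of $A$ has all overlaps at most $3\sqrt{\log d/d}$ with probability at least $1-1/d$. ∎

## B Secondary Lemmas in the Lower Bound Analysis

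Let $M(a,b)=\mathbb E\exp(aZ_1+bQ(Z_1))$, and let $K=\log M$ near the origin of $\mathbb C^2$.

**Lemma B.1.** *There are analytic functions $K_0,K_1,K_2$ and a polynomial $R(a,b)=\lambda_3a^3b^{q-2}+\lambda_4a^4b^{q-3}$, with $\lambda_4=0$ when $q=2$, such that*
$$K(a,b)=K_0(b)+aK_1(b)+a^2K_2(b)+R(a,b)+O\big((|a|+|b|)^{q+2}\big).$$
*Moreover, if $|\mathrm{Re}\,a|,|\mathrm{Re}\,b|\le c$, then*
$$|M(a,b)|\le M(\mathrm{Re}\,a,\mathrm{Re}\,b)\,\big(1+(\mathrm{Im}\,a)^2+(\mathrm{Im}\,b)^2\big)^{-c}. \tag{B.1}$$

*Proof.* For a Gaussian input, $K$ is quadratic in $a$ and the expansion holds with $R=0$. For $k=3$ the expansion is Taylor's theorem.

For $k\ge4$, the polynomial $Q$ is a multiple of $z^2-1$. The coefficient of $a^ib^l$ is then a multiple of a joint cumulant of $Z_1$ and $Z_1^2$, which involves only moments of order at most $i+2l$. It vanishes when $i\ge3$ and $i+2l<k$, because it vanishes for the Gaussian. If $i\ge3$ and $i+l\le q$, or if $i\ge5$ and $i+l=q+1$, then $i+2l\le2q-3<k$. This proves the expansion.

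In (B.1), the ratio of the two values of $M$ is the characteristic function of $(Z_1,Q(Z_1))$ under a tilted law. Every nontrivial linear combination of these two variables has a density. So their covariance is nondegenerate, and the ratio has modulus below one at every nonzero frequency. Taylor's theorem and compactness give (B.1) on any bounded set of frequencies.

For large frequencies, write the phase as $\alpha z+\beta z^2$ up to a constant, and put $\omega=|\alpha|+|\beta|$. The region $z^2>\log\omega$ contributes $O(\omega^{-c})$. On the remaining interval, the tilted density has supremum and total variation $O(\omega^{1/8})$ for small tilts.

- If $|\beta|\ge\sqrt\omega$, van der Corput's second-derivative test bounds the integral by $O(\omega^{1/8}|\beta|^{-1/2})=O(\omega^{-1/8})$.
- Otherwise $|\alpha|\ge\omega/2$. The tilted density times $e^{\mathrm i\beta z^2}$ has variation $O(\omega^{5/8}\log\omega)$, so integration by parts gives $O(\omega^{-3/8}\log\omega)$.

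Decreasing $c$ completes the proof. ∎

### B.1 Proof of Lemma 2.5

**(1) Inversion.** Fix $\|o\|\le L$. For $\omega\in\mathbb R^{n+1}$ write
$$\zeta=o+\mathrm i\omega=(\zeta',\zeta_0)\in\mathbb C^n\times\mathbb C,\qquad a_j=w_j^\top\zeta',\qquad b=\zeta_0/\sqrt d.$$
Fourier inversion, applied to the law of $O$ tilted by $e^{o^\top O}$, gives
$$p_W(o)=(2\pi)^{-n-1}\int e^{-\zeta^\top o}\prod_jM(a_j,b)\,d\omega. \tag{B.2}$$
The same formula with the $j$th factor replaced by $\partial_aM(a_j,b)$ gives $p_W(o)\,\mathbb E[Z_j\mid O=o]$. That factor is $O(1)$. Step (2) verifies integrability.

For $\|\omega\|\le L$, flatness and orthonormality give
$$|a_j|+|b|=O(L^3/\sqrt d),\qquad\sum_j(|a_j|+|b|)^2=O(L^2).$$
The pair $(Z_1,Q(Z_1))$ is centered with identity covariance, and $\sum_j(a_j^2+b^2)=\zeta^\top\zeta$. Hence
$$E_W(\zeta):=\sum_jK(a_j,b)-\tfrac12\zeta^\top\zeta=O(L^5/\sqrt d). \tag{B.3}$$

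**(2) Large frequencies.** Put $x_j=(\mathrm{Im}\,a_j)^2+(\mathrm{Im}\,b)^2$ and $d'=d/L^4$. Then $x_j\le\|\omega\|^2/d'$ and $\sum_jx_j=\|\omega\|^2$. By concavity of the logarithm, even with one index omitted,
$$\prod_j(1+x_j)^{-c}\le(1+\|\omega\|^2/d')^{-cd'/2}.$$
The integral of the right side over $\|\omega\|>L$ is at most
$$(1+L^2/d')^{-cd'/4}\int(1+\|\omega\|^2/d')^{-cd'/4}d\omega\le e^{-cL^2/8}\,d^{\,n+1}\le d^{-10q},$$
because $L^2=n^2\log^2d$.

By (B.3) at $\omega=0$, we have $e^{-\|o\|^2}\prod_jM(\mathrm{Re}\,a_j,\mathrm{Re}\,b)\le2e^{-\|o\|^2/2}$. Also
$$\tfrac12\zeta^\top\zeta-\zeta^\top o=-\tfrac12\big(\|o\|^2+\|\omega\|^2\big).$$
Let $\phi$ be the standard Gaussian density on $\mathbb R^{n+1}$, and write $[f]=\int_{\|\omega\|\le L}f\,\phi(\omega)\,d\omega$. From (B.1) and (B.2),
$$\frac{p_W(o)}{\phi(o)}=[e^{E_W}]+O(d^{-10q})=1+O(L^5/\sqrt d), \tag{B.4}$$
$$\frac{p_W(o)}{\phi(o)}\,\mathbb E[Z_j\mid O=o]=[\partial_aK(a_j,b)\,e^{E_W}]+O(d^{-10q}). \tag{B.5}$$

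**(3) Proof of (i).** The sums $\sum_ja_j=\sqrt d\,\zeta'_1$ and $\sum_ja_j^2=\zeta'^\top\zeta'$ are the same for all frames. So the terms $K_0,K_1,K_2$ of Lemma B.1 cancel exactly in $E_W-E_{W'}$.

Since $a_j=2L^2v_j^\top\zeta'/\sqrt d$, the polynomial $R$ contributes at most
$$L^Cd^{\,1-(q+1)/2}\max_{p=3,4}\|m_p(W)-m_p(W')\|.$$
The remainders contribute at most $L^Cd^{\,1-(q+2)/2}=L^Cd^{-q/2}$. Now (B.3) and (B.4) give (i).

**(4) Proof of (ii).** Differentiating the power series in Lemma B.1 gives
$$\partial_aK(a_j,b)=K_1(b)+2a_jK_2(b)+\partial_aR(a_j,b)+O(L^Cd^{-(q+1)/2}).$$
Insert this in (B.5) and divide by (B.4). The first two terms produce $\beta_0+w_j^\top\beta$, where $\beta_0$ and $\beta$ do not depend on $j$.

The third term has size at most $L^Cd^{-q/2}$. In it, replacing both $e^{E_W}$ and (B.4) by one costs at most $L^Cd^{-(q+1)/2}$. Furthermore,
$$[\partial_aR(a_j,b)]=H(v_j),\qquad H(v)=\langle\tilde h_2,v^{\otimes2}\rangle+\langle\tilde h_3,v^{\otimes3}\rangle .$$
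The tensors $\tilde h_i$ do not depend on $W$ and have norm at most $L^Cd^{-q/2}$. They are real by the symmetry $\omega\mapsto-\omega$. Thus
$$\mathbb E[Z_j\mid O=o]=\beta_0+w_j^\top\beta+H(v_j)+O(L^Cd^{-(q+1)/2}).$$

Now apply $I-WW^\top$.

- It annihilates the affine terms, because $\mathbf 1$ lies in the span of $W$.
- It multiplies the maximum norm of the error by at most $1+L^2$.
- It maps $H(v_j)$ to $H(v_j)-4L^4\,v_j^\top\frac1d\sum_iv_iH(v_i)$.

Finally,
$$e=\frac{\lambda(o)}{2L^2}(I-WW^\top)Z,\qquad\lambda(o)=\frac{\sqrt d}{\|(I-WW^\top)Z\|}=1+O(L/\sqrt d), \tag{B.6}$$
and $\lambda$ is a function of $o$ alone. Taking $h_i=\lambda\tilde h_i/(2L^2)$ proves (ii). ∎

### B.2 Proof of Lemma 2.6

By sub-Gaussian tail bounds and Bernstein's inequality, outside probability $d^{-5q}$ every coordinate of $Z$ and of $O$ is $O(\sqrt{\log d})$. In particular $\|O\|\le L$ and $\max_j|Z_j|\le L/2$.

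Put $\tilde e_j=Z_j\mathbf 1\{|Z_j|\le L/2\}/(2L^2)$. On the event above, (B.6) and the bound $|w_j^\top W^\top Z|\le L^3/\sqrt d$ give $|e_j-\tilde e_j|=O(L/\sqrt d)$. Hence $|e_j|\le1/(2L)$. Replacing $e_j$ by $\tilde e_j$ changes $Y_{i,l}$ by at most
$$2^{-i}\cdot l\,2^{1-l}\,O(L/\sqrt d)=2^{-i-l}\,O(L^2/\sqrt d).$$

The tensors $v_j^{\otimes i}\tilde e_j^{\,l}$ are independent and have norm at most $2^{-i-l}$. By (P), outside probability $d^{-5q}$, their average is within $2^{-i-l}O(\sqrt{\log d/d})$ of its mean, simultaneously for all $i+l\le\log d$.

That mean is $(\mathbb E\tilde e_1^{\,l})\,m_i(W)$. By Cauchy–Schwarz and the sub-Gaussian tail, $|\mathbb E\tilde e_1^{\,l}-c_l|\le2^{-l}e^{-cL^2}$. Adding the three errors proves the lemma. ∎
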